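# NECESSARY CONSTRAINT QUALIFICATIONS FOR STRONG STABILITY UNDER ARBITRARY CLOSED SET CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kojima's strong stability for finite-dimensional generalized equations governed by a cone-valued mapping $\Theta$. Günzel, Hernández Escobar, and Rückmann proved that strong stability implies the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) for convex abstract constraints, and for M- and S-stationarity under complementarity constraints. We prove this implication for every closed constraint set $C$, provided that $-\Theta$ lies between the proximal and the limiting normal cone of $C$. More generally, if $\Theta$ has domain $C$ and $-\Theta$ contains the proximal normals, then strong stability implies metric regularity of the constraints. For both results it suffices that the stationary point locally exists, is unique, and varies continuously under affine perturbations. For an arbitrary $\Theta$, we show that a directional version of GMFCQ is necessary, and that strong stability is equivalent to local existence and uniqueness under small quadratic perturbations.

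**Key words.** generalized equation, strong stability, constraint qualifications, metric regularity, limiting normal cone, complementarity constraints

**MSC codes.** 90C31, 49K40, 49J53, 90C33

## 1. Introduction

Let $f\in\mathcal C^2(\mathbb R^n,\mathbb R)$ and $F\in\mathcal C^2(\mathbb R^n,\mathbb R^m)$, and let the values of $\Theta:\mathbb R^m\rightrightarrows\mathbb R^m$ be cones. Our subject is the generalized equation

$$
\mathcal P^\Theta(f,F):\qquad \nabla f(x)=DF(x)^t\theta\quad\text{for some }\theta\in\Theta(F(x)),\tag{1.1}
$$

studied by Günzel, Hernández Escobar, and Rückmann [8]. A solution $x$ is a *stationary point*, and $\theta$ is a *Lagrange vector*. The condition GMFCQ at $x$ reads

$$
\ker DF(x)^t\cap\Theta(F(x))\subset\{0\}.\tag{1.2}
$$

*Example 1.1.* Let $C\subset\mathbb R^m$ be closed, and consider the program
$$
\min f(x)\quad\text{s.t.}\quad F(x)\in C .
$$
Each choice of a normal cone as $-\Theta$ gives a stationarity concept. Write $N^P_C$ and $N_C$ for the proximal and the limiting normal cone. The proximal, regular, limiting, and Clarke normal cones all lead to mappings with

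$$
\operatorname{dom}\Theta=C,\qquad -N^P_C(y)\subset\Theta(y),\quad y\in C.\tag{1.3}
$$

The first three also satisfy

$$
\Theta(y)\subset -N_C(y),\quad y\in C.\tag{1.4}
$$

Strong stability, due to Kojima [13], asks that a stationary point persist, uniquely and continuously, under $\mathcal C^2$-small changes of the data. Its characterizations usually assume a constraint qualification, so one wants to know whether this assumption is automatically satisfied. Günzel and Jongen [9] showed that it is for standard nonlinear programs; see [3] for semi-infinite programs. In [8, Theorems 5.2, 5.6, and 6.5], GMFCQ is shown to be necessary in three cases: M-stationarity and S-stationarity for programs with complementarity constraints (MPCC), and Example 1.1 with convex $C$. It is not necessary for every $\Theta$, as C-stationarity shows [11]. A related question, which we do not address, concerns fully stable minimizers under canonical perturbations; see [1, section 1].

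The three proofs in [8] use either the complementarity structure or convex separation. Neither is available for a general closed set. We argue instead that a multiplier violating GMFCQ allows us to construct a small perturbation with two stationary points. The main tool is that, for a stable problem, stationarity is invariant under adding to the Jacobian a small matrix of the form $e\,\nabla f(x)^t$.

Our results are the following.

- **Main result** (Theorem 5.1 and Corollary 5.2). For every closed $C$ and every $\Theta$ satisfying (1.3), strong stability of $\bar x$ implies $\ker DF(\bar x)^t\cap N_C(F(\bar x))=\{0\}$, with a sharp bound on the modulus of metric regularity. If (1.4) also holds, then GMFCQ follows. This contains the three theorems of [8], and it needs only local existence, uniqueness, and continuity under affine perturbations.
- For every $\Theta$, the same stability hypothesis implies a directional version of GMFCQ (Theorem 3.4).
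- For every $\Theta$, strong stability is equivalent to local existence and uniqueness under small polynomial perturbations of degree at most two (Theorem 4.3). In [8, Theorem 4.6], strong stability is derived from existence and uniqueness under all small $\mathcal C^2$ perturbations, and $\Theta$ must be outer semicontinuous.

Section 2 fixes the terminology. Sections 3 and 4 treat arbitrary cone-valued mappings. Section 5 contains the main result and examples concerning its hypotheses, and section 6 specializes it to MPCC.

## 2. Notation and auxiliary results

Vectors carry the Euclidean norm, and linear and bilinear maps carry the operator norm. Gradients are columns. The closed ball with center $x$ and radius $\delta>0$ is $B(x,\delta)$. A set $K$ is a *cone* if $\lambda K\subset K$ for all $\lambda>0$; it may be empty and need not be closed or convex. We put $\operatorname{dom}\Theta=\{y\mid\Theta(y)\neq\emptyset\}$.

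The mapping $\Theta$ is fixed, so we identify a problem $P$ with its pair $(f,F)$. Its set of stationary points is $\Sigma(P)$. Whether $x\in\Sigma(P)$ depends only on the triple $(\nabla f(x),F(x),DF(x))$. For a closed ball $B$ and a $\mathcal C^2$ mapping $G$, let
$$
\|G\|^B=\max_{x\in B}\max\{\|G(x)\|,\|DG(x)\|,\|D^2G(x)\|\}.
$$
This seminorm is equivalent to the one in [8]. Let $\mathcal Q$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R\times\mathbb R^m$ of degree at most two.

Throughout, $\bar P=(\bar f,\bar F)$ is the reference problem and $\bar x\in\Sigma(\bar P)$. The first two notions below are those of [8].

**DEFINITION 2.1.** *The point $\bar x$ is called*

(i) *strongly stable if there is a ball $B=B(\bar x,\bar\delta)$ with the following property: for each $\delta\in(0,\bar\delta]$ there is $\varepsilon>0$ such that every $P$ with $\|P-\bar P\|^B<\varepsilon$ has exactly one stationary point in $B$, and this point lies in $B(\bar x,\delta)$;*

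(ii) *weakly stable if there are $B=B(\bar x,\bar\delta)$ and $\varepsilon>0$ such that every $P$ with $\|P-\bar P\|^B<\varepsilon$ has exactly one stationary point in $B$;*

(iii) *$\mathcal Q$-weakly stable if the requirement in* (ii) *is imposed only on those $P$ with $P-\bar P\in\mathcal Q$.*

Let $\mathcal A=\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$. For $p=(v,b,E)\in\mathcal A$ define $P^p=(f^p,F^p)$ by
$$
f^p(x)=\bar f(x)+\langle v,x-\bar x\rangle,\qquad F^p(x)=\bar F(x)+b+E(x-\bar x).
$$
In this way $\mathcal A$ is a subspace of $\mathcal Q$. Additive constants in the objective play no role and are ignored.

**DEFINITION 2.2.** *Open sets $V\subset\mathbb R^n$ and $\Omega\subset\mathcal A$ with $\bar x\in V$ and $0\in\Omega$ form a stable pair if there is a continuous mapping $\hat x:\Omega\to V$ with*
$$
\Sigma(P^p)\cap V=\{\hat x(p)\},\qquad p\in\Omega .
$$
*The point $\bar x$ is called affinely stable if a stable pair exists.*

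Strong stability implies affine stability, by Theorem 4.3 below. The converse fails already for $n=1$, $\Theta\equiv\{0\}$, $\bar f(x)=x^4$, and $\bar x=0$.

Let $C\subset\mathbb R^m$ be closed and $y\in C$. A vector $\nu$ belongs to $N_C^P(y)$ if $y$ is a nearest point of $C$ to $y+\tau\nu$ for some $\tau>0$. Equivalently,

$$
\langle\nu,c-y\rangle\le\frac1{2\tau}\|c-y\|^2,\qquad c\in C.\tag{2.1}
$$

The cone $N_C(y)$ consists of all limits of vectors $\nu^k\in N_C^P(y^k)$ with $y^k\in C$ and $y^k\to y$. Its graph is closed. The regular normal cone lies between $N^P_C$ and $N_C$, and all three coincide for convex $C$; see [15, Chapter 6].

**THEOREM 2.3** (see [15, Example 9.44]). *Let $C$ be closed and $\bar F(\bar x)\in C$. Then $\ker D\bar F(\bar x)^t\cap N_C(\bar F(\bar x))=\{0\}$ if and only if the constraint system is metrically regular at $\bar x$, that is, for some $\kappa\ge0$,*
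$$
\operatorname{dist}\big(x,\{z\mid \bar F(z)+b\in C\}\big)\le\kappa\operatorname{dist}(\bar F(x)+b,C)
$$
*for all $(x,b)$ near $(\bar x,0)$. The infimum of such $\kappa$, called the modulus, is the supremum of $\|D\bar F(\bar x)^t\nu\|^{-1}$ over the unit vectors $\nu\in N_C(\bar F(\bar x))$, or zero if there are none.*

We also need to interpolate first-order data at two points by an element of $\mathcal Q$.

**LEMMA 2.4.** *For each closed ball $B$ there is $K>0$ with the following property. Let $x^0,x^1\in B$ and $h=x^1-x^0\ne0$. Let $(w^i,c^i,J^i)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$, $i=0,1$, satisfy*

$$
c^1-c^0=\tfrac12(J^0+J^1)h.\tag{2.2}
$$

*Then there is $q=(q_0,Q)\in\mathcal Q$ with $(\nabla q_0,Q,DQ)(x^i)=(w^i,c^i,J^i)$ for $i=0,1$, and*
$$
\|q\|^B\le K\Big(\|w^0\|+\|c^0\|+\|J^0\|+\frac{\|w^1-w^0\|+\|J^1-J^0\|}{\|h\|}\Big).
$$

*Proof.* For $r\in\mathbb R^n$, the symmetric matrix
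$$
S(r)=\frac{rh^t+hr^t}{\|h\|^2}-\frac{\langle r,h\rangle\,hh^t}{\|h\|^4}
$$
satisfies $S(r)h=r$ and $\|S(r)\|\le3\|r\|/\|h\|$. Put
$$
q_0(x)=\langle w^0,x-x^0\rangle+\tfrac12\langle x-x^0,S(w^1-w^0)(x-x^0)\rangle .
$$
Define $Q_j$ by the same formula, with the transposed $j$th rows of $J^0,J^1$ in place of $w^0,w^1$, and add the constant $c^0_j$. The derivatives and the value $Q(x^0)$ are then as required, and (2.2) gives $Q(x^1)=c^1$. The estimate follows from the bound on $\|S(r)\|$. □

## 3. Affine stability and a directional constraint qualification

In this section $\Theta$ is arbitrary and $(V,\Omega)$ is a stable pair. Define
$$
\begin{aligned}
\overline\Theta(y)&=\{\eta\mid \text{there are } y^k\to y,\ \eta^k\to\eta\text{ with }\eta^k\in\Theta(y^k)\},\\
\Theta(y;w)&=\{\eta\mid \text{there are } t_k\downarrow0,\ w^k\to w,\ \eta^k\to\eta\text{ with }\eta^k\in\Theta(y+t_kw^k)\}.
\end{aligned}
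$$
Then $\Theta(y;\lambda w)=\Theta(y;w)\subset\overline\Theta(y)$ for $\lambda>0$.

**DEFINITION 3.1.** *The directional GMFCQ holds at $x$ for $F$ if*
$$
\ker DF(x)^t\cap\Theta(F(x);DF(x)u)\subset\{0\}\quad\text{for all }u\in\mathbb R^n\setminus\{0\}.
$$

For $\Theta=-N_C$, this is Gfrerer's first-order sufficient condition for metric subregularity [5, 6].

The first lemma adapts the perturbation used in [8, Lemma 3.13].

**LEMMA 3.2.** *Let $p\in\Omega$ and $x\in V$. If $DF^p(x)^t\eta=0$ for some nonzero $\eta\in\overline\Theta(F^p(x))$, then $x=\hat x(p)$.*

*Proof.* Write $g=\nabla f^p(x)$, $y=F^p(x)$, and $A=DF^p(x)$. Choose $y^k\to y$ and nonzero $\eta^k\in\Theta(y^k)$ with $\eta^k\to\eta$. The matrices
$$
E^k=\frac{\eta^k\,(g/k-A^t\eta^k)^t}{\|\eta^k\|^2}
$$
tend to zero and satisfy $(A+E^k)^t(k\eta^k)=g$. Adding $y^k-y+E^k(\,\cdot-x)$ to $F^p$ gives parameters $p^k\to p$ with $x\in\Sigma(P^{p^k})$. Thus $x=\hat x(p^k)$ for large $k$, and continuity gives $x=\hat x(p)$. □

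Next we prove the invariance property announced in section 1.

**LEMMA 3.3.** *Let $p\in\mathcal A$, $x\in V$, $e\in\mathbb R^m$, and $g=\nabla f^p(x)$. Let $p_s$ arise from $p$ by adding $s\,e\,\langle g,\cdot-x\rangle$ to $F^p$. Assume that $p_s\in\Omega$ for all $s\in[0,1]$. Then $x$ is stationary either for all or for none of the problems $P^{p_s}$, $s\in[0,1]$.*

*Proof.* The set $I=\{s\in[0,1]\mid\hat x(p_s)=x\}$ is closed because $\hat x$ is continuous. Let $s\in I$, and let $\theta$ be a Lagrange vector of $x$ for $P^{p_s}$. For any $s'$ we have $F^{p_{s'}}(x)=F^{p_s}(x)$ and
$$
DF^{p_{s'}}(x)^t\theta=\big(1+(s'-s)\langle e,\theta\rangle\big)\,g .
$$
If $s'$ is near $s$, the scalar factor is positive. Dividing $\theta$ by it gives a Lagrange vector for $P^{p_{s'}}$. Hence $I$ is also open in $[0,1]$, and the assertion follows by connectedness. □

**THEOREM 3.4.** *Let $\Theta$ be any cone-valued mapping, and let $(V,\Omega)$ be a stable pair. Then the directional GMFCQ holds at $x$ for $F^p$, for all $x\in V$ and $p\in\Omega$.*

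*Proof.* Write $(f,F)=P^p$, $y=F(x)$, and $A=DF(x)$. Assume that the assertion fails. After normalization, there are unit vectors $u,\eta,\eta^k$ and sequences $t_k\downarrow0$, $w^k\to Au$ with
$$
\eta^k\in\Theta(y+t_kw^k),\qquad\eta^k\to\eta,\qquad A^t\eta=0 .
$$
These relations do not involve $f$. Since $\Omega$ is open, we may add a small linear function to $f$ and assume that $\langle g,u\rangle\ne0$, where $g=\nabla f(x)$. By Lemma 3.2, $x$ is stationary. Fix $\xi\in\Theta(y)$ with $A^t\xi=g$.

Put $x^k=x+t_ku$. We construct a perturbation for which both $x$ and $x^k$ are stationary. Let
$$
\begin{aligned}
d^k&=w^k-\frac{F(x^k)-y}{t_k}, &\qquad a^k&=DF(x^k)^t\eta^k+\langle d^k,\eta^k\rangle u,\\
\sigma_k&=\langle\eta^k,\xi\rangle, & \gamma^k&=\nabla f(x^k)+\langle d^k,\xi\rangle u .
\end{aligned}
$$
Then $d^k\to0$, $a^k\to0$, $\gamma^k\to g$, and $\sigma_k$ is bounded. For large $k$ we may therefore define
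$$
\mu_k=\frac{\langle a^k,u\rangle}{\langle\gamma^k,u\rangle},\qquad
z^k=\frac{\mu_k\gamma^k-a^k}{1-\mu_k\sigma_k},\qquad
E^k=d^ku^t+\eta^k(z^k)^t .
$$
All three tend to zero. Moreover $\langle z^k,u\rangle=0$, so $E^ku=d^k$. Set
$$
f^k=f+\langle(E^k)^t\xi,\cdot-x\rangle,\qquad F^k=F+E^k(\,\cdot-x).
$$
Then $(f^k,F^k)=P^{p^k}$ with $p^k\to p$.

At $x$ we have $F^k(x)=y$ and $DF^k(x)^t\xi=\nabla f^k(x)$. Hence $x\in\Sigma(P^{p^k})$.

At $x^k$ we have $F^k(x^k)=F(x^k)+t_kd^k=y+t_kw^k$, so $\eta^k\in\Theta(F^k(x^k))$. The definition of $z^k$ gives

$$
DF^k(x^k)^t\eta^k=a^k+z^k=\mu_k(\gamma^k+\sigma_kz^k)=\mu_k\nabla f^k(x^k).\tag{3.1}
$$

We have no control over the sign of $\mu_k$, so we apply Lemma 3.3 to $p^k$, $x^k$, and $e=-\mu_k\eta^k$. For large $k$ we have $x^k\in V$, and the whole segment of parameters lies in $\Omega$ because $\mu_k\to0$. By (3.1), the transposed Jacobian at $s=1$ annihilates $\eta^k$. Thus $x^k$ is stationary at $s=1$ by Lemma 3.2, and hence at $s=0$ by Lemma 3.3.

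So $P^{p^k}$ has the two distinct stationary points $x,x^k\in V$, a contradiction. □

## 4. Strong stability when the cone-valued mapping is arbitrary

We now relate the stability notions of section 2. No continuity property of $\Theta$ is assumed.

**LEMMA 4.1.** *Let $B$ be a closed ball, let $\varepsilon>0$, and let $\mathcal X$ be either $\mathcal Q$ or $\mathcal C^2(\mathbb R^n,\mathbb R\times\mathbb R^m)$. Assume that every problem in*
$$
W=\{\bar P+G\mid G\in\mathcal X,\ \|G\|^B<\varepsilon\}
$$
*has exactly one stationary point in $B$. Then this point depends continuously on the problem in $W$.*

*Proof.* Otherwise there are $P^k=(f^k,F^k)\to P=(f,F)$ in $W$, with stationary points $x^k,x\in B$, such that $h^k=x-x^k$ is bounded away from zero. Let $\theta$ be a Lagrange vector of $x$ for $P$, and put
$$
c^k=F(x)-F^k(x),\qquad J^k=\frac{2c^k(h^k)^t}{\|h^k\|^2},\qquad w^k=(DF^k(x)+J^k)^t\theta-\nabla f^k(x).
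$$
These tend to zero. Apply Lemma 2.4 with zero data at $x^k$ and data $(w^k,c^k,J^k)$ at $x$. We obtain $q^k\in\mathcal Q$ with $\|q^k\|^B\to0$, and both $x^k$ and $x$ are stationary for $P^k+q^k$. This problem lies in $W$ for large $k$, a contradiction. □

The next proof is a fixed point argument by linearization, in the spirit of [14].

**LEMMA 4.2.** *Let $\bar x$ be affinely stable and $B=B(\bar x,\delta)$. Then every $P$ with $\|P-\bar P\|^B$ sufficiently small has a stationary point in $B$.*

*Proof.* Let $(V,\Omega)$ be a stable pair and write $P-\bar P=(\varphi,\Phi)$. For $z\in B$ put
$$
p(z)=\big(\nabla\varphi(z),\ \Phi(z)+D\Phi(z)(\bar x-z),\ D\Phi(z)\big)\in\mathcal A .
$$
Since $\hat x(0)=\bar x$, we have $p(z)\in\Omega$ and $\hat x(p(z))\in B$ for all $z\in B$ once $\|P-\bar P\|^B$ is small. Brouwer's theorem gives $z\in B$ with $z=\hat x(p(z))$. At $z$, the problems $P$ and $P^{p(z)}$ have the same objective gradient, constraint value, and Jacobian. Hence $z\in\Sigma(P)$. □

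For standard nonlinear programs, the reduction to linear and quadratic perturbations goes back to [13, Corollary 4.3]; see also [12]. In the following theorem no constraint qualification is available, so the Lagrange vectors may be unbounded.

**THEOREM 4.3.** *For any cone-valued mapping $\Theta$, the following are equivalent:*

(i) *$\bar x$ is strongly stable.*

(ii) *$\bar x$ is weakly stable.*

(iii) *$\bar x$ is $\mathcal Q$-weakly stable.*

*Each of them implies that $\bar x$ is affinely stable.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) are immediate, and Lemma 4.1 gives (ii) ⇒ (i).

Assume (iii), with the ball $B^0=B(\bar x,\delta_0)$ and the constant $\varepsilon_0$. By Lemma 4.1, the stationary point $\hat x(q)\in B^0$ of $\bar P+q$ is continuous in $q\in\mathcal Q$ for $\|q\|^{B^0}<\varepsilon_0$. Therefore

$$
V=\operatorname{int}B^0,\qquad\Omega=\{p\in\mathcal A\mid\|p\|^{B^0}<\varepsilon_0/2,\ \hat x(p)\in V\}\tag{4.1}
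$$

is a stable pair. It remains to prove (ii).

Let $B=B(\bar x,\delta_0/2)$, and let $P=(f,F)=\bar P+(\varphi,\Phi)$ satisfy $\|(\varphi,\Phi)\|^B<\varepsilon\le1$. Below, the constants in $O(\cdot)$ depend only on $\bar P$, $B^0$, and the dimensions. For small $\varepsilon$, Lemma 4.2 provides a stationary point of $P$ in $B$.

Assume that there are two distinct ones, $x^0$ and $x^1$. Number them so that chosen Lagrange vectors satisfy $\|\theta^1\|\le\|\theta^0\|$. Put $h=x^1-x^0$, $c^i=\Phi(x^i)$, and
$$
r=c^1-c^0-\tfrac12\big(D\Phi(x^0)+D\Phi(x^1)\big)h=O(\varepsilon\|h\|^2).
$$
We shall find $w^i,J^i$ satisfying (2.2) and

$$
\|w^0\|+\|J^0\|=O(\sqrt\varepsilon),\qquad\|w^1-w^0\|+\|J^1-J^0\|=O(\sqrt\varepsilon\,\|h\|),\tag{4.2}
$$

such that $x^0,x^1\in\Sigma(\bar P+q)$ for the polynomial $q$ given by Lemma 2.4 on $B^0$. Since $\|q\|^{B^0}=O(\sqrt\varepsilon)$, this contradicts (iii) for small $\varepsilon$.

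*Case 1: $\|\theta^1\|\le\varepsilon^{-1/2}$.* Let $R=2rh^t/\|h\|^2=O(\varepsilon\|h\|)$, and put
$$
w^0=\nabla\varphi(x^0),\quad J^0=D\Phi(x^0),\quad w^1=\nabla\varphi(x^1)+R^t\theta^1,\quad J^1=D\Phi(x^1)+R .
$$
Then (2.2) and (4.2) hold, and $\theta^i$ is a Lagrange vector of $x^i$ for $\bar P+q$.

*Case 2: $\|\theta^0\|\ge\|\theta^1\|>\varepsilon^{-1/2}$.* Let $v=\pm\sqrt\varepsilon\,h$, with the sign chosen so that $\langle\nabla f(x^0)+\nabla f(x^1),v\rangle\ge0$. Put
$$
g^i=\nabla f(x^i)+v,\qquad\gamma=\tfrac12\langle g^0+g^1,h\rangle,\qquad R^i=\frac{\theta^iv^t}{\|\theta^i\|^2}.
$$
Then $|\gamma|\ge\sqrt\varepsilon\|h\|^2$, $R^i=O(\varepsilon\|h\|)$, and

$$
(DF(x^i)+R^i)^t\theta^i=g^i.\tag{4.3}
$$

In particular,
$$
e=\gamma^{-1}\big(r-\tfrac12(R^0+R^1)h\big)=O(\sqrt\varepsilon).
$$
Define
$$
w^i=\nabla\varphi(x^i)+v,\qquad J^i=D\Phi(x^i)+R^i+e\,(g^i)^t .
$$
The choice of $e$ gives (2.2). The estimates $g^i=O(1)$ and $g^1-g^0=O(\|h\|)$ give (4.2).

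To check stationarity, fix $i$. For $s\in[0,1]$, perturb $\bar f$ by $\langle w^i,\cdot-\bar x\rangle$ and $\bar F$ by
$$
c^i+\big(D\Phi(x^i)+R^i+s\,e\,(g^i)^t\big)(\,\cdot-x^i).
$$
These affine perturbations are $O(\sqrt\varepsilon)$, so they lie in $\Omega$ for small $\varepsilon$. The perturbed objective has gradient $g^i$ at $x^i$. By (4.3), $x^i$ is stationary at $s=0$, and hence at $s=1$ by Lemma 3.3. At $x^i$, the problem with $s=1$ has the same objective gradient, constraint value, and Jacobian as $\bar P+q$. Thus $x^i\in\Sigma(\bar P+q)$. □

## 5. Application to mathematical programs with closed abstract constraints

We return to Example 1.1. The only assumption on $C$ is closedness.

**THEOREM 5.1.** *Let $C\subset\mathbb R^m$ be closed, let $\Theta$ satisfy (1.3), and let $(V,\Omega)$ be a stable pair.*

(i) *For all $p\in\Omega$ and all $x\in V$ with $F^p(x)\in C$,*
$$
\ker DF^p(x)^t\cap N_C(F^p(x))=\{0\}.
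$$

(ii) *If $\varepsilon>0$ and $(0,0,E)\in\Omega$ whenever $\|E\|<\varepsilon$, then*
$$
\|D\bar F(\bar x)^t\nu\|\ge\varepsilon\|\nu\|,\qquad\nu\in N_C(\bar F(\bar x)).
$$
*Hence the modulus of metric regularity at $\bar x$ is at most $1/\varepsilon$.*

*Proof.* (i) Write $F=F^p$, $y=F(x)$, and $A=DF(x)$. Assume that $A^t\nu=0$ for a unit vector $\nu\in N_C(y)$.

First, we reduce to a proximal normal. Choose $y^k\to y$ in $C$ and unit vectors $\nu^k\in N_C^P(y^k)$ with $\nu^k\to\nu$. Add to $F$ the affine mapping
$$
y^k-y-\nu^k(\nu^k)^tA(\,\cdot-x),
$$
which tends to zero. The new mapping has the value $y^k$ at $x$, and its transposed Jacobian annihilates $\nu^k$. Since $\Omega$ is open, we may replace $p$ by one of these parameters and assume that $\nu\in N_C^P(y)$. Then $-\nu\in\Theta(y)$, and Lemma 3.2 gives $x=\hat x(p)$.

Second, we find a direction $u\neq0$ for which $Au$ is tangent to $C$. For large $k$ let $x^k=\hat x(p+(0,\nu/k,0))$, so that $x^k\to x$. Because $\operatorname{dom}\Theta=C$, we have
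$$
\tilde y^k=F(x^k)+\nu/k\in C .
$$
Put $t_k=\|x^k-x\|+1/k$. Along a subsequence,
$$
\frac{x^k-x}{t_k}\to u,\qquad\frac1{kt_k}\to\sigma\ge0,\qquad\|u\|+\sigma=1 .
$$
Thus $(\tilde y^k-y)/t_k\to Au+\sigma\nu$. Inequality (2.1) yields $\sigma=\langle\nu,Au+\sigma\nu\rangle\le0$. Hence $\sigma=0$ and $\|u\|=1$. With $w=Au$, we have
$$
\frac{\tilde y^k-y}{t_k}\to w,\qquad\langle\nu,w\rangle=0 .
$$

Third, we show that $-\nu\in\Theta(y;w)$. This reflects a known property of directional normals (cf. [7]), and we give a direct argument. Let $y+t_kw^k$ be a nearest point of $C$ to $y+t_k(w+\nu)$. Comparison with $\tilde y^k$ gives
$$
\|w+\nu-w^k\|\le\Big\|w+\nu-\frac{\tilde y^k-y}{t_k}\Big\|\to1 .
$$
So $(w^k)$ is bounded. Any cluster point $w^*$ satisfies $\langle\nu,w^*\rangle\le0$ by (2.1), and therefore
$$
1\ge\|w+\nu-w^*\|^2=\|w-w^*\|^2-2\langle\nu,w^*\rangle+1\ge\|w-w^*\|^2+1 .
$$
Hence $w^k\to w$. The vectors $w+\nu-w^k$ belong to $N_C^P(y+t_kw^k)$ and converge to $\nu$. By (1.3), we obtain $-\nu\in\Theta(y;Au)$. Since $A^t\nu=0$ and $u\ne0$, this contradicts Theorem 3.4.

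(ii) We use a rank-one perturbation, as in the radius theorem of [2]. Let $A=D\bar F(\bar x)$, and assume that $\|A^t\nu\|<\varepsilon$ for a unit vector $\nu\in N_C(\bar F(\bar x))$. Then $E=-\nu\nu^tA$ satisfies $\|E\|<\varepsilon$ and $(A+E)^t\nu=0$. This contradicts (i) for $p=(0,0,E)$ and $x=\bar x$. The bound on the modulus follows from Theorem 2.3. □

**COROLLARY 5.2.** *Let $C$ be closed and let $\Theta$ satisfy (1.3). Assume that $\bar x$ is strongly stable, or merely affinely stable. Then the constraint system is metrically regular at $\bar x$. If (1.4) also holds, then GMFCQ holds at $\bar x$ for $\bar F$.*

*Proof.* Combine Theorems 4.3, 5.1, and 2.3. □

*Remark 5.3.* For convex $C$, Corollary 5.2 gives [8, Theorem 6.5] under a weaker hypothesis. It applies equally to nonconvex and nonpolyhedral constraints, such as rank constraints and semidefinite complementarity constraints.

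The constant in Theorem 5.1(ii) is best possible. Let $n=m=1$, $C=\{0\}$, $\Theta(0)=\mathbb R$, $\bar x=0$, and $\bar F(x)=\varepsilon x$. Then $V=\mathbb R$ and $\Omega=\{(v,b,E)\mid|E|<\varepsilon\}$ form a stable pair, and the modulus equals $1/\varepsilon$.

The necessity of GMFCQ yields a description of strong stability in terms of affine perturbations alone.

**THEOREM 5.4.** *Let $C$ be closed and let $\Theta$ satisfy (1.3) and (1.4). Then $\bar x$ is strongly stable if and only if there are a stable pair $(V,\Omega)$ and $\ell>0$ such that*

$$
\|\hat x(v,b,E)-\hat x(v',b,E)\|\le\ell\|v-v'\|\quad\text{for all }(v,b,E),(v',b,E)\in\Omega.\tag{5.1}
$$

*Proof.* Let $\bar x$ be strongly stable, and take the pair (4.1). Let $p=(v,b,E)$ and $p'=(v',b,E)$ be in $\Omega$, and assume that $x^0=\hat x(p)$ and $x^1=\hat x(p')$ differ. Apply Lemma 2.4 on $B^0$ with $w^1=v'-v$ and all other data zero. Both points are stationary for $P^p+q$, so
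$$
\frac{\varepsilon_0}2\le\|q\|^{B^0}\le K\frac{\|v'-v\|}{\|x^1-x^0\|}.
$$
This gives (5.1) with $\ell=2K/\varepsilon_0$.

Conversely, let (5.1) hold. There is $M>0$ such that $\|\theta\|\le M$ whenever $\theta\in\Theta(y)$, $A^t\theta=g$, and $(g,y,A)$ is sufficiently near $(\nabla\bar f(\bar x),\bar F(\bar x),D\bar F(\bar x))$. Indeed, otherwise we could normalize an unbounded sequence of such $\theta$. By (1.4) and the closedness of the graph of $N_C$, a cluster point would contradict Theorem 5.1(i).

Hence we can choose a ball $B\subset V$ centered at $\bar x$ with the following property. For small $\varepsilon$, the bound $M$ applies to all Lagrange vectors at points of $B$, for all $P=\bar P+(\varphi,\Phi)$ with $\|(\varphi,\Phi)\|^B<\varepsilon$. By Lemma 4.2, such a $P$ has a stationary point in $B$.

Let $x^0,x^1\in B$ be stationary for $P$, with Lagrange vectors $\theta^0,\theta^1$. Put $h=x^1-x^0$ and
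$$
E=\int_0^1D\Phi(x^0+th)\,dt,\qquad b=\Phi(x^0)+E(\bar x-x^0),\qquad v^i=\nabla\varphi(x^i)+(E-D\Phi(x^i))^t\theta^i .
$$
Then $b+E(x^i-\bar x)=\Phi(x^i)$ and $(D\bar F(x^i)+E)^t\theta^i=\nabla\bar f(x^i)+v^i$. For small $\varepsilon$ the parameters $(v^i,b,E)$ lie in $\Omega$, so $x^i=\hat x(v^i,b,E)$. Since $\|E-D\Phi(x^i)\|\le\varepsilon\|h\|$, inequality (5.1) gives
$$
\|h\|\le\ell\|v^1-v^0\|\le\ell(1+2M)\varepsilon\|h\| .
$$
Thus $h=0$ for small $\varepsilon$. So $\bar x$ is weakly stable, and Theorem 4.3 completes the proof. □

The next three examples concern the hypotheses of Corollary 5.2. In each, $n=1$, $m=2$, $\bar x=0$, $\bar f(x)=x$, and $\Theta$ is empty outside $C$.

*Example 5.5* (condition (1.4) cannot be omitted for GMFCQ). Let $C=\{y\mid\min\{y_1,y_2\}=0\}$ and $\bar F(x)=(x,x)$. Let $\Theta(y)=\{\theta\mid\theta_1y_1=\theta_2y_2=0\}$ for $y\in C$. This is the Clarke normal cone, so (1.3) holds.

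For $P$ near $\bar P$, both components of $F$ have positive derivative on $[-1,1]$. Hence there is exactly one feasible point in this interval, and it is stationary. So $\bar x$ is strongly stable by Theorem 4.3. Nevertheless, $(1,-1)\in\Theta(0)$ violates GMFCQ.

*Example 5.6* (the inclusion in (1.3) cannot be omitted). Let $C=\{y\mid y_1y_2=0\}$ and $\bar F(x)=(x,0)$. Put
$$
\Theta(0)=C=-N_C(0),\qquad\Theta(0,y_2)=\mathbb R\times\{0\}\ \ (y_2\ne0),\qquad\Theta(y_1,0)=\{0\}\ \ (y_1\ne0).
$$
Then $\operatorname{dom}\Theta=C$ and (1.4) holds. For $P$ near $\bar P$, the only stationary point in $[-1,1]$ is the zero of $F_1$, so $\bar x$ is strongly stable. The vector $(0,1)$ shows that both GMFCQ and metric regularity fail.

*Example 5.7* (the Jacobian must be perturbed). Let $\psi(t)=t$ for $t\le0$ and $\psi(t)=t^2$ for $t>0$. Let $C$ be the graph of $\psi$, let $\Theta=-N_C$, and let $\bar F(x)=(x,0)$.

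The only feasible point for $\bar F+b$ is $\psi^{-1}(b_2)-b_1$, which is continuous in $b$. At every point of $C$, the cone $N_C$ contains a line on which the first coordinate takes all real values. Hence the feasible point is stationary for every objective. So existence, uniqueness, and continuity hold under all perturbations of $\bar f$ combined with all constant perturbations of $\bar F$. Yet $(0,1)\in\Theta(0)$ violates GMFCQ.

## 6. Application to stationary points for MPCC

Let $L$ be a finite index set, let $\bar F=(\bar r,\bar s)$, and let
$$
C=\{(y^r,y^s)\in\mathbb R^{2|L|}\mid\min\{y^r_l,y^s_l\}=0,\ l\in L\}.
$$
For $y\in C$, the cones $\Theta_s(y)\subset\Theta_m(y)\subset\Theta_c(y)$ consist of the vectors $(\alpha,\beta)$ with $\alpha_ly^r_l=\beta_ly^s_l=0$ for all $l$ that satisfy a further condition whenever $y_l^r=y_l^s=0$:

- for $\Theta_s$: $\alpha_l\ge0$ and $\beta_l\ge0$;
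- for $\Theta_m$: either $\alpha_l,\beta_l>0$ or $\alpha_l\beta_l=0$;
- for $\Theta_c$: $\alpha_l\beta_l\ge0$.

These mappings are empty outside $C$. They describe S-, M-, and C-stationarity, respectively. The regular normal cone of $C$ is $-\Theta_s$, and $N_C=-\Theta_m$; see, e.g., [4].

**COROLLARY 6.1.** *Let $\Theta$ be a cone-valued mapping with domain $C$ and $\Theta_s(y)\subset\Theta(y)$ for $y\in C$. If $\bar x$ is strongly stable or affinely stable, then the system*
$$
\sum_{l\in L}\big[\alpha_l\nabla\bar r_l(\bar x)+\beta_l\nabla\bar s_l(\bar x)\big]=0,\qquad(\alpha,\beta)\in\Theta_m(\bar F(\bar x))
$$
*has only the zero solution.*

*Proof.* Proximal normals are regular normals, so (1.3) holds. Apply Theorems 4.3 and 5.1(i). □

*Remark 6.2.* For $\Theta=\Theta_m$ we recover [8, Theorem 5.2]. For $\Theta=\Theta_s$ the conclusion is stronger than that of [8, Theorem 5.6], which excludes nonzero solutions only in the smaller cone $\Theta_s$. For $\Theta=\Theta_c$, the condition GMFCQ itself may fail at a strongly stable point [11], but its version with $\Theta_m$ must hold. Related necessary conditions for C-stationary points are given in [10].
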